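# A SHORT PROOF OF SECOND ORDER MONOTONICITY AND THE OPTIMALITY HIERARCHY FOR SPARSITY PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization of a smooth function plus an $\ell_0$ penalty over a symmetric convex set. Beck and Hallak showed that partial coordinate-wise optimality implies $L$-stationarity when the set has a property called second order monotonicity (SOM), and they verified SOM for eight families of sets through explicit projection formulas. We derive both results from one inequality, which bounds the cost of moving a single entry of a vector. We first prove SOM for all eight families at once, without computing any projection; the argument also covers every $\ell_p$-ball with $p\ge1$. We then obtain the hierarchy of optimality conditions for every set with the SOM property.

## 1. Introduction.

Penalizing the number of nonzero entries is a standard way to obtain sparse solutions. It leads to the problem

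$$\text{(P)}\qquad \min\{F(\mathbf x)\equiv f(\mathbf x)+\lambda\|\mathbf x\|_0:\ \mathbf x\in B\},$$

where $f$ is smooth, $\lambda>0$, and $B\subseteq\mathbb R^n$ is a symmetric convex set. Global solutions are usually out of reach, so it matters how the available necessary conditions compare.

For sparsity *constraints*, the work [5] computed sparse projections onto the simplex. The work [1] treated general symmetric sets and compared several optimality conditions, and the paper [6] strengthened one of them. The penalized problem (P) was studied by Beck and Hallak [2], whose main result has two parts.¹

- **(I)** The space $\mathbb R^n$, the nonnegative orthant, the nonnegative box, the $\ell_1,\ell_2,\ell_\infty$-balls, the simplex and the full simplex have the SOM property [2, Table 1 and Appendix A].
- **(II)** Under the SOM property, a partial coordinate-wise optimal point of (P) is $L$-stationary for every $L\ge L_f$, where $L_f$ is a Lipschitz constant of $\nabla f$ [2, Theorem 4.16].

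The proofs in [2] are the only earlier ones known to us. Part (I) takes sixteen statements there, with separate calculations for boxes, the Euclidean ball, the simplex and the full simplex. We replace them by one step: move the last entry of the best $(k+1)$-sparse approximation into the best $(k-1)$-sparse approximation, and average the two vectors.

The proof of (II) in [2] imports two theorems from [1], constructs common sorting permutations, and tracks the exact supports of the sparse projections. We keep its plan of comparing neighboring sparsity levels, but charge the penalty for the *permitted* support size instead of the actual one. The analysis of supports and permutations then becomes unnecessary. No result of [1] or [2] is assumed; beyond elementary convexity, we use only the descent lemma.

Several ingredients have precedents. Moving an entry within one vector is the argument of [5, Theorem 1], and it is combined with averaging in [6, Theorem 2.2] to prove uniqueness of a sparse projection. Moving an element from a larger solution to a smaller one is the familiar exchange idea of matroid theory and discrete convex analysis (see [7]).

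**Paper layout.** Section 2 proves the basic inequality. Section 3 treats the proximal mapping and proves (I) as Theorem 3.3. Section 4 proves (II) as Theorem 4.5, along with the other implications of the hierarchy, and closes with an example showing that SOM cannot be omitted.

**Notation.** Vectors are written in boldface, and $\mathbf e_r$ is the $r$th unit vector. We put $I_1(\mathbf x)=\{r:x_r\ne0\}$ and $\|\mathbf x\|_0=|I_1(\mathbf x)|$. For $T\subseteq\{1,\dots,n\}$,

$$B[T]=\{\mathbf u\in B: I_1(\mathbf u)\subseteq T\}.$$

We use the convention $\operatorname{sign}(0)=1$.

¹ Statement numbers refer to the preprint version of [2]. The SOM hypothesis in (II) is announced in the abstract and introduction of [2], although Theorem 4.16 there does not repeat it. Example 4.6 below shows that it is needed.

## 2. Mathematical Preliminaries.

### 2.1. Symmetric Sets.

**Definition 2.1** (simple symmetric sets [2]). *A nonempty closed convex set $B$ that is invariant under coordinate permutations is **simple symmetric** if it lies in $\mathbb R^n_+$ (the nonnegative case) or is invariant under sign changes of coordinates (the absolute case).*

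Throughout, $B$ is simple symmetric. For $t\in\mathbb R$, set

$$s(t)=1,\ \ p(t)=t\quad\text{(nonnegative case)},\qquad s(t)=\operatorname{sign}(t),\ \ p(t)=|t|\quad\text{(absolute case)}.$$

Thus $p(t)=s(t)t$. Let $\ell=\min\{\|\mathbf u\|_0:\mathbf u\in B\}$. The setting of [2] has $\ell\in\{0,1\}$, but we do not need this. Given $\mathbf y\in\mathbb R^n$, define

$$q(\mathbf u)=\tfrac12\|\mathbf u-\mathbf y\|_2^2,\qquad \varphi(k)=\min\{q(\mathbf u):\mathbf u\in B,\ \|\mathbf u\|_0\le k\}\quad(\ell\le k\le n).$$

### 2.2. Moving an Entry.

The next lemma removes the entry in position $a$ of one vector and writes it, with the favorable sign, in a vacant position $b$ of another.

**Lemma 2.2** (transfer inequality). *Let $\mathbf v\in B$ and $\mathbf u\in\mathbb R^n$, and let $a,b$ be indices with $u_b=0$. Put $\mathbf v'=\mathbf v-v_a\mathbf e_a$ and $\mathbf u'=\mathbf u+s(y_b)|v_a|\mathbf e_b$. Then*

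$$q(\mathbf u')+q(\mathbf v')\le q(\mathbf u)+q(\mathbf v)+|v_a|\big(p(y_a)-p(y_b)\big).\tag{2.1}$$

*If $v_b=0$, then $\mathbf v^{a\to b}\equiv\mathbf v'+s(y_b)|v_a|\mathbf e_b$ belongs to $B$ and*

$$q(\mathbf v^{a\to b})\le q(\mathbf v)+|v_a|\big(p(y_a)-p(y_b)\big).\tag{2.2}$$

*Proof.* We have $q(\mathbf v')-q(\mathbf v)=v_ay_a-\frac12v_a^2$ and $q(\mathbf u')-q(\mathbf u)=\frac12v_a^2-|v_a|p(y_b)$. Adding these and using $v_ay_a\le|v_a|p(y_a)$ gives (2.1). Taking $\mathbf u=\mathbf v'$ gives (2.2), and $\mathbf v^{a\to b}\in B$ by symmetry. □

Call an index set $T$ *leading* if $p(y_b)\ge p(y_a)$ for all $b\in T$ and $a\notin T$. The following fact is [1, Theorem 4.4].

**Lemma 2.3** (leading sets are optimal). *If $T$ is leading and $|T|=k\ge\ell$, then $\varphi(k)=\min_{B[T]}q$.*

*Proof.* Let $\mathbf v$ attain $\varphi(k)$. If $v_a\ne0$ for some $a\notin T$, then $v_b=0$ for some $b\in T$. By (2.2), $\mathbf v^{a\to b}$ also attains $\varphi(k)$, and it has fewer nonzero entries outside $T$. Repeating this gives a minimizer in $B[T]$. □

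## 3. Sparse Prox Vectors.

### 3.1. The Sparse Projection Sequence.

For $\alpha>0$, a *sparse prox vector* of $\mathbf y$ is a minimizer over $B$ of

$$Q(\mathbf u)=q(\mathbf u)+\alpha\|\mathbf u\|_0.$$

List the indices in any order in which $p(y_r)$ is nonincreasing, and let $T_k$ consist of the first $k$ of them. For $\ell\le k\le n$, let $\mathbf u^k$ be the projection of $\mathbf y$ onto $B[T_k]$. These vectors form the *sparse projection sequence* of [2], and $q(\mathbf u^k)=\varphi(k)$ by Lemma 2.3. We work with

$$\psi(k)=\varphi(k)+\alpha k.$$

**Theorem 3.1** (sparse prox characterization; cf. [2, Theorem 3.6]). *It holds that $\min_BQ=\min_kQ(\mathbf u^k)=\min_k\psi(k)$.*

*Proof.* For every $k$ we have $\mathbf u^k\in B$ and $Q(\mathbf u^k)\le\psi(k)$. For every $\mathbf u\in B$ we have $\psi(\|\mathbf u\|_0)\le Q(\mathbf u)$. □

### 3.2. The Second Order Monotonicity Property.

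Since $q(\mathbf u^k)=\varphi(k)$, the property introduced in [2, Definition 3.7] says exactly that $\varphi$ is a convex sequence.

**Definition 3.2** (second order monotonicity). *The set $B$ has the **SOM property** if, for every $\mathbf y\in\mathbb R^n$,*

$$2\varphi(k)\le\varphi(k-1)+\varphi(k+1)\qquad(\ell<k<n).$$

**Theorem 3.3** (SOM for sum constraints). *Let $\mathcal H$ be any family of pairs $(h,c)$ with $h:\mathbb R\to\mathbb R$ convex and $c\in\mathbb R$. Suppose that*

$$B=\Big\{\mathbf u\in\mathbb R^n:\ \sum_{r=1}^nh(u_r)\le c\ \text{ for all }(h,c)\in\mathcal H\Big\}$$

*is nonempty, and that either $B\subseteq\mathbb R^n_+$ or every $h$ is even. Then $B$ has the SOM property.*

*Proof.* The set $B$ is simple symmetric, the two alternatives giving the nonnegative and the absolute case. Relabel the coordinates so that $p(y_1)\ge\dots\ge p(y_n)$, and let $\ell<k<n$. Apply Lemma 2.2 to $\mathbf u=\mathbf u^{k-1}$ and $\mathbf v=\mathbf u^{k+1}$, with $a=k+1$ and $b=k$. It produces

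$$\mathbf u'=(u_1,\dots,u_{k-1},\pm v_{k+1},0,\dots,0),\qquad \mathbf v'=(v_1,\dots,v_k,0,\dots,0),$$

where a sign change can occur only in the absolute case. Apart from that sign, the $2n$ entries of $\mathbf u',\mathbf v'$ are a rearrangement of those of $\mathbf u,\mathbf v$. Hence $\mathbf w=\frac12(\mathbf u'+\mathbf v')$ satisfies, for each $(h,c)\in\mathcal H$,

$$2\sum_rh(w_r)\le\sum_r\big(h(u'_r)+h(v'_r)\big)=\sum_r\big(h(u_r)+h(v_r)\big)\le2c.$$

So $\mathbf w\in B$, and clearly $\|\mathbf w\|_0\le k$. By the convexity of $q$ and (2.1),

$$2\varphi(k)\le2q(\mathbf w)\le q(\mathbf u')+q(\mathbf v')\le q(\mathbf u)+q(\mathbf v)=\varphi(k-1)+\varphi(k+1).\qquad\square$$

Table 1 writes every set in (I) in the required form, which completes the proof of (I). The theorem also covers nonempty intersections of these sets, such as a simplex with a common upper bound on the entries.

TABLE 1. *Sets covered by Theorem 3.3. Here $\rho>0$ and $t_-=\max\{-t,0\}$.*

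| Set | Pairs $(h(t),c)$ |
|---|---|
| $\mathbb R^n$ | none |
| $\mathbb R^n_+$ | $(t_-,0)$ |
| $J^n$, with $J=[0,\rho]$ or $J=[-\rho,\rho]$ | $(\operatorname{dist}(t,J),0)$ |
| $\{\mathbf u:\Vert\mathbf u\Vert_\gamma\le\rho\}$, $1\le\gamma<\infty$ | $(\lvert t\rvert^\gamma,\rho^\gamma)$ |
| full simplex $\{\mathbf u\ge\mathbf 0:\sum_ru_r\le\rho\}$ | $(t_-,0),\ (t,\rho)$ |
| simplex $\{\mathbf u\ge\mathbf 0:\sum_ru_r=\rho\}$ | $(t_-,0),\ (t,\rho),\ (-t,-\rho)$ |

### 3.3. Computing Sparse Prox Vectors.

For completeness we recover the binary search of [2, Theorem 3.9 and Algorithm 2], although Section 4 does not use it. Put $d(k)=\varphi(k)-\varphi(k+1)\ge0$ for $\ell\le k<n$, and $d(n)=0$. Under SOM the sequence $d$ is nonincreasing.

**Corollary 3.4** (binary search). *Suppose that $B$ has the SOM property.*

*(a) Let $m$ be the first index with $d(m)\le\alpha$. Then $\mathbf u^m$ is a sparse prox vector, and bisection finds it using $O(\log n)$ projections.*

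*(b) Let $\bar k$ be the first index with $d(\bar k)=0$. Then $Q(\mathbf u^{k+1})-Q(\mathbf u^k)=\alpha-d(k)$ for $\ell\le k<\bar k$, and $\mathbf u^k=\mathbf u^{\bar k}$ for $k\ge\bar k$.*

*Proof.* Since $\psi(k+1)-\psi(k)=\alpha-d(k)$ is nondecreasing, $m$ minimizes $\psi$, and (a) follows from Theorem 3.1.

For $\ell<k\le\bar k$, the inequality $\varphi(k)<\varphi(k-1)$ forces $\|\mathbf u^k\|_0=k$. This equality also holds for $k=\ell$, so $Q(\mathbf u^k)=\psi(k)$ for all $k\le\bar k$. For $\bar k\le k<n$ we have $d(k)=0$, so $\mathbf u^k$ minimizes $q$ over $B[T_{k+1}]$. Uniqueness of the projection gives $\mathbf u^k=\mathbf u^{k+1}$. □

## 4. Optimality Conditions.

### 4.1. Preliminaries.

Assume that $f:\mathbb R^n\to\mathbb R$ is differentiable and that $\nabla f$ is Lipschitz with constant $L_f>0$. Given $\mathbf x\in B$ and $L>0$, we write

$$S=I_1(\mathbf x),\qquad \mathbf z=-\nabla f(\mathbf x),\qquad \mathbf y=\mathbf x+\mathbf z/L,\qquad\alpha=\lambda/L.$$

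The functions $q,Q,\varphi,\psi$ now refer to this $\mathbf y$ and $\alpha$. The descent lemma [3] states that $f(\mathbf u)-f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf u-\mathbf x\rangle+\frac{L_f}2\|\mathbf u-\mathbf x\|_2^2$ for all $\mathbf u$. Equivalently,

$$f(\mathbf u)-f(\mathbf x)\le L\big(q(\mathbf u)-q(\mathbf x)\big)-\tfrac{L-L_f}{2}\|\mathbf u-\mathbf x\|_2^2.\tag{4.1}$$

The three conditions defined below are those of [2].

### 4.2. Support Optimality and $L$-stationarity.

**Definition 4.1** (support optimality). *A point $\mathbf x\in B$ is **support optimal** if it minimizes $f$ over $B[S]$.*

**Definition 4.2** ($L$-stationarity). *A point $\mathbf x\in B$ is **$L$-stationary** if it minimizes $Q$ over $B$.*

The following implications need no SOM assumption, and we prove them essentially as in [2]. Part (b) is the usual sufficient decrease argument (see [4]).

**Theorem 4.3** (elementary implications).

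*(a) An optimal solution of (P) is support optimal.*

*(b) If $L>L_f$, an optimal solution $\mathbf x$ of (P) is the unique minimizer of $Q$ over $B$.*

*(c) If $f$ is convex and $L>0$, an $L$-stationary point is support optimal.*

*Proof.* On $B[S]$ we have $\|\mathbf u\|_0\le\|\mathbf x\|_0$, which gives (a). For the same reason, an $L$-stationary point minimizes $q$ over $B[S]$. Since $\nabla f(\mathbf x)=L\nabla q(\mathbf x)$, it satisfies the first order condition for $f$ on that convex set, which gives (c). In (b), inequality (4.1) yields $0\le F(\mathbf u)-F(\mathbf x)<L(Q(\mathbf u)-Q(\mathbf x))$ for all $\mathbf u\in B\setminus\{\mathbf x\}$. □

### 4.3. Partial Coordinate-Wise Optimality.

Among the indices $r\in S$ with the smallest $p(x_r)$, let $i$ be one with the smallest $p(z_r)$. Among the indices $r\notin S$, let $j$ be one with the largest $p(z_r)$. Remaining ties may be broken by any rule. The *test sets* of $\mathbf x$ are

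$$S\setminus\{i\},\qquad(S\setminus\{i\})\cup\{j\},\qquad S\cup\{j\}.$$

A set $T$ is left out of this list if it involves an index that does not exist, or if $B[T]=\emptyset$, that is, $|T|<\ell$.

**Definition 4.4** (partial CW optimality). *A support optimal point $\mathbf x$ is **partial coordinate-wise (CW) optimal** if $F(\mathbf x)\le F(\mathbf v_T)$ for each test set $T$, where $\mathbf v_T$ is a chosen minimizer of $f$ over $B[T]$.*

As in [2], the definition presupposes that these minimizers exist. An optimal solution of (P) is then partial CW optimal by Theorem 4.3(a). It remains to prove (II).

**Theorem 4.5** (partial CW optimality ⇒ $L$-stationarity). *Let $B$ be any simple symmetric set with the SOM property. Then every partial CW optimal point $\mathbf x$ is $L$-stationary for every $L\ge L_f$.*

*Proof. Step 1: passing from $f$ to $q$.* Let $T$ be a test set, or let $T=S$ and $\mathbf v_T=\mathbf x$. For $\mathbf u\in B[T]$ we have $F(\mathbf x)\le F(\mathbf v_T)\le f(\mathbf u)+\lambda|T|$. By (4.1),

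$$Q(\mathbf x)\le q(\mathbf u)+\alpha|T|\qquad\text{for all }\mathbf u\in B[T].\tag{4.2}$$

*Step 2: the sets $S\setminus\{i\}$, $S$ and $S\cup\{j\}$ are leading whenever they are defined.* Support optimality and the convexity of $B[S]$ give

$$\langle\mathbf z,\mathbf u-\mathbf x\rangle\le0\qquad\text{for all }\mathbf u\in B[S].\tag{4.3}$$

In the absolute case, taking $\mathbf u=\mathbf x-2x_r\mathbf e_r$ shows that $x_rz_r\ge0$. Hence, in both cases and for all $r$,

$$x_rz_r=p(x_r)p(z_r),\qquad p(y_r)=p(x_r)+p(z_r)/L.\tag{4.4}$$

In particular, $j$ maximizes $p(y_r)$ over $r\notin S$.

For $r\in S\setminus\{i\}$, form $\mathbf u\in B[S]$ from $\mathbf x$ by setting $u_i=s(z_i)p(x_r)$ and $u_r=s(z_r)p(x_i)$. By (4.3) and (4.4),

$$\big(p(x_r)-p(x_i)\big)\big(p(z_i)-p(z_r)\big)\le0.$$

Thus $p(z_i)\le p(z_r)$ if $p(x_i)<p(x_r)$. If $p(x_i)=p(x_r)$, the same inequality holds by the choice of $i$. By (4.4), $i$ minimizes $p(y_r)$ over $r\in S$.

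If $S$ is empty or contains all indices, the step is complete. Otherwise, apply (4.2) with $T=(S\setminus\{i\})\cup\{j\}$, and then (2.2):

$$q(\mathbf x)\le q(\mathbf x^{i\to j})\le q(\mathbf x)+|x_i|\big(p(y_i)-p(y_j)\big).$$

Since $x_i\neq0$, we get $p(y_b)\ge p(y_i)\ge p(y_j)\ge p(y_a)$ for all $b\in S$ and $a\notin S$. So the three sets are leading.

*Step 3: a local minimum is global.* Let $k=|S|$. By (4.2), Step 2 and Lemma 2.3,

$$\psi(k)\le Q(\mathbf x)\le\psi(m)\qquad\text{for }m\in\{k-1,k,k+1\},\ \ \ell\le m\le n.$$

Thus $Q(\mathbf x)=\psi(k)$, and $k$ is a local minimizer of $\psi$. By SOM the sequence $\psi$ is convex, so $k$ is a global minimizer. Theorem 3.1 now gives $Q(\mathbf x)=\min_BQ$. □

Step 2 takes the place of [1, Theorem 6.1] and [2, Lemma 4.15]. Its sign and order comparisons correspond to [2, Lemma 4.7(b)] and [1, Lemma 3.1]. The SOM property enters only in Step 3, and the next example shows that it cannot be omitted.

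**Example 4.6.** Consider the simple symmetric set

$$B=\{\mathbf u\in\mathbb R^3:|u_a|+|u_b|\le2\text{ for all }a\ne b\},$$

with $f(\mathbf u)=\frac12\|\mathbf u-(2,2,2)\|_2^2$ and $\lambda=L=L_f=1$. For every $\mathbf x$ we have $\mathbf y=(2,2,2)$ and $Q=F$. By symmetry and uniqueness, the projection of $\mathbf y$ onto $B[T]$ is constant on $T$. The sparse projection sequence is therefore

$$\mathbf 0,\quad(2,0,0),\quad(1,1,0),\quad(1,1,1).$$

The corresponding values of $\varphi$ are $6,4,3,\frac32$, so SOM fails at $k=2$.

The point $\mathbf x=(2,0,0)$ is support optimal, with $F(\mathbf x)=5$. Its three test sets give the values $F(\mathbf v_T)=6,5,5$, so it is partial CW optimal. It is not $1$-stationary, because $Q(1,1,1)=\frac92<5$.
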